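# Sub-linear Memory Near Neighbor Sketches from Truncated Hash Tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Coleman, Baraniuk and Shrivastava showed that a stream of $N$ points can be compressed to $O(N^b\log^3N)$ bits that suffice to identify the exact $v$ nearest neighbors of a stable query, where $b$ measures stability. We give a short, self-contained proof. The sketch is a collection of ordinary locality-sensitive hash tables in which each cell keeps only the first $v$ indices it receives. A query returns the $v$ indices that appear most often in its cells. The analysis uses two union bounds and Markov's inequality. It also improves the size to $O(N^a\log N)$ bits, where $a\le b/2$.

## 1. Introduction

Near neighbor search is a basic step in recommendation, caching and many other data processing tasks. In the streaming version, points $x_1,\dots,x_N$ arrive one at a time and there is no room to keep them. We must maintain a small sketch that can later name the $v$ points most similar to a query $q$.

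Sub-linear memory is not enough to answer all queries. Coleman et al. (2020) proved that it is enough for *stable* queries, whose neighbors stand well apart from the other points. Take a locality-sensitive hash (LSH) function with $r$ possible values. Let $p_v$ and $p_{v+1}$ be the probabilities that $q$ collides with its $v$th and $(v+1)$th nearest neighbors, and let $\Delta=p_{v+1}/p_v$. Their main theorem gives a one-pass sketch of $O(N^b\log^3N)$ bits, where

$$
b=\frac{6|\log p_v|+2\log r}{\log(1/\Delta)}. \tag{1}
$$

### 1.1 Our Contribution

We prove this theorem without estimating any similarities. The original proof bounds the variance of a kernel density estimator (RACE), sharpens the estimator by median-of-means, and makes the vector of similarities sparse. It then recovers that vector from a Count-Min Sketch (CMS) with noisy cells. We replace these steps with one observation: *a cell with room for $v$ indices can overflow only if it receives a point that is not among the $v$ nearest neighbors.*

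The whole proof is in Section 4. It needs no additional hypotheses and covers every $v$ and every failure probability $\delta$. Table 1 compares the bounds. The original sketch is also linear, and the supplementary material shows how to keep that feature.

### 1.2 Related Work

**Table 1.** Bounds for fixed $v,\delta,r,p_v$ and $\Delta$. Here $a=\log(r/p_v)/\log(1/\Delta)\le b/2$.

| Method | Sketch size (bits) | Sketch time | Query time |
|---|---|---|---|
| RACE-CMS (Coleman et al., 2020) | $N^b\log^3N$ | $N^{b+1}\log^3N$ | $N^{b+1}\log^3N$ |
| This work | $N^a\log N$ | $N^{a+1}\log N$ | $N^a\log N$ |

We know of no published proof of the theorem other than the original. The algorithmic ideas used here are all older. Our contribution is the short worst-case analysis, together with the observation that it yields the memory theorem.

**Hash Tables with Bounded Cells:** Repeated tables of concatenated hashes are due to Indyk and Motwani (1998). FLASH (Wang et al., 2018) stores a fixed-size sample of indices in each cell and ranks indices by frequency. Our algorithm is essentially FLASH, with the first $v$ arrivals in place of the sample. The search guarantee proved for FLASH concerns approximate neighbors and assumes a bound on the correlation between collisions.

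The closest analysis is that of SLASH (Meisburger and Shrivastava, 2020), which places a heavy-hitter sketch in each cell. It uses essentially the same concatenation length and number of tables as we do. Its theorem gives correctness and query cost for i.i.d. data and a sufficiently strong hash family. Our argument applies to any dataset and needs no heavy-hitter sketch.

**Group Testing and Sampling:** Engels et al. (2021) obtain sub-linear query time for stable queries by combining group testing with distance-sensitive Bloom filters. Like us, they control false collisions by a union bound over the non-neighbors. Danait et al. (2025) obtain sub-linear memory for approximate search by sampling the stream, under a Poisson model of the data.

## 2. Background

### 2.1 Problem Statement

**Definition 1 (Exact $v$-nearest neighbors).** Let $1\le v<N$ and $0<\delta<1$. A randomized sketch of $x_1,\dots,x_N$ solves the problem for a query $q$ if, with probability at least $1-\delta$, it returns exactly the indices of the $v$ points most similar to $q$.

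We use the model of Coleman et al. (2020). The dataset and the query do not depend on the random hash functions. The size $N$ and the stability parameters below are fixed before sketching. The descriptions of the hash functions are not counted in the sketch size, and one hash evaluation takes unit time.

### 2.2 Locality-Sensitive Hashing

An LSH function is a random map $h$ into $\{1,\dots,r\}$, with $r\ge2$, such that the collision probability $\Pr[h(x)=h(q)]$ increases with the similarity of $x$ and $q$. Given $q$, we write $p_1\ge\dots\ge p_N$ for the collision probabilities of the data points in sorted order. Concatenating $K$ independent copies of $h$ gives a function with $r^K$ values and raises each collision probability to the power $K$.

**Definition 2 (Stable query).** Let $0<p\le1$ and $0\le\Delta<1$. A query is $(p,\Delta)$-*stable* if $p_v\ge p$ and $p_{v+1}\le\Delta p_v$.

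When $\Delta=0$, we read $1/\log(1/\Delta)$ as $0$.

## 3. Intuition

The sketch has two parameters, the concatenation length $K$ and the number of tables $L$.

> **Algorithm 1: Sketching**
>
> 1. Draw independent functions $g_1,\dots,g_L$, each a concatenation of $K$ independent LSH functions.
> 2. Create $L$ tables of $r^K$ empty cells.
> 3. When $x_j$ arrives, for each $t=1,\dots,L$, add $j$ to cell $g_t(x_j)$ of table $t$, unless that cell already holds $v$ indices.

> **Algorithm 2: Querying**
>
> 1. For each $t=1,\dots,L$, give one vote to every index in cell $g_t(q)$ of table $t$.
> 2. Return the $v$ indices with the most votes, breaking ties arbitrarily.

Call the $v$ nearest neighbors of $q$ *near* and all other points *far*. We choose $K$ so that each near point is four times as likely to collide with $q$ as all the far points together. When no far point collides with $q$, the query's cell loses nothing. When one does, we concede that table to the far points. Such tables are too rare to change the outcome of the vote.

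This also explains the coefficients in (1). Estimating similarities to additive error about $p_v^K$ costs the original proof a factor $p_v^{-3K}$, whereas waiting for a collision costs $p_v^{-K}$. In addition, the original variance bound involves square roots of collision probabilities, which doubles $K$.

## 4. Theory

Let $K$ be the least positive integer with $\Delta^K\le 1/(4N)$, and let

$$
L=\left\lceil 8p^{-K}\ln(v/\delta)\right\rceil .
$$

### 4.1 Near Neighbors Win the Vote

We compare vote counts through an exponential moment, as in Chernoff (1952).

**Theorem 1.** *For any dataset and any $(p,\Delta)$-stable query, Algorithm 2 returns exactly the $v$ nearest neighbors with probability at least $1-\delta$.*

*Proof.* Put $s=p_v^K\ge p^K$ and fix a near point $x_i$. Call table $t$ *bad* if some far point collides with $q$ under $g_t$. Call it *good* if it is not bad and $x_i$ collides with $q$ under $g_t$. By the union bound, the probabilities $\beta$ and $\gamma$ of being bad and good satisfy

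$$
\beta\le N(\Delta p_v)^K\le \frac s4,\qquad \gamma\ge s-\beta\ge\frac{3s}{4}.
$$

Let $B$ and $G$ be the numbers of bad and good tables. Every far point gets at most $B$ votes. In a good table, only near points hash to the query's cell. There are at most $v$ of them, so the cell keeps $i$. Hence $x_i$ gets at least $G$ votes.

Each table independently contributes a factor of $2$, $1/2$ or $1$ to $2^{B-G}$, according as it is bad, good or neither. By Markov's inequality,

$$
\Pr[B\ge G]\le\mathbb E\left[2^{B-G}\right]
=\left(1+\beta-\frac\gamma2\right)^L
\le e^{-sL/8}\le\frac\delta v .
$$

So $x_i$ gets more votes than every far point, except with probability at most $\delta/v$. A union bound over the $v$ near points completes the proof. ∎

### 4.2 Size of the Sketch

It remains to count the cells.

**Theorem 2.** *Let $a=\log(r/p)/\log(1/\Delta)$. The sketch occupies*

$$
S=O\!\left(\frac rp\,(4N)^a\,v\log\frac{2v}{\delta}\,\log N\right)
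$$

*bits. It is built in one pass in $O(NS)$ time and queried in $O(S)$ time. The implied constants are absolute.*

*Proof.* There are $Lr^K$ cells with $v$ slots each, so $S=Lr^Kv\lceil\log_2(N+1)\rceil$. We have $L\le8p^{-K}\ln(2v/\delta)$. Since $K\le1+\log(4N)/\log(1/\Delta)$, we also have $(r/p)^K\le(r/p)(4N)^a$. This gives the size.

An insertion or a query evaluates $KL\le r^KL$ hash functions and visits at most $vL$ slots. Tallying and ranking the votes with a search tree takes $O(vL\log N)$ time. Each of these costs is $O(S)$. ∎

The main theorem follows by comparing exponents.

**Corollary 2.1 (Main theorem of Coleman et al., 2020).** *Let $N\ge4$ and $\Delta=p_{v+1}/p_v<1$, and let $b$ be given by (1). There is a one-pass sketch of*

$$
O\!\left(vN^b\log\frac N\delta\,\log N\right) \tag{2}
$$

*bits that solves the exact $v$-nearest neighbor problem with probability at least $1-\delta$. The implied constant depends only on $r/p_v$. In particular, for fixed $v$ and $\delta$, the size is $O(N^b\log^3N)$, and sketching and querying take $O(N^{b+1}\log^3N)$ time.*

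*Proof.* Apply Theorems 1 and 2 with $p=p_v$. Then $(4N)^a\le N^{2a}\le N^b$ and $\log(2v/\delta)\le2\log(N/\delta)$. ∎

The supplement of the original paper also states a bound with explicit dependence on $v$ and $\delta$. That bound is (2) multiplied by $v^2$ and by a further logarithmic factor, so it follows as well.

The factor $r/p_v$ comes from rounding $K$ up. The original proof also absorbs this rounding into its constant when it evaluates $r^K$ and $p_v^K$. Our constant is absolute once $N\Delta\ge4$, because then $(r/p)(4N)^a=(4N/\Delta)^a\le N^b$.

## 5. Conclusion

The sub-linear memory theorem for stable queries needs neither density estimation nor compressed sensing. Stability makes collisions with far points rare compared with collisions with near points, and only far points can make the query's cell overflow. Standard LSH tables can therefore be cut to $v$ indices per cell and still identify the exact neighbors.

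## Supplementary Material: A Linear Sketch

This section is not needed for the main theorem. It shows that the sketch can also be made of additive counters, so that, like RACE-CMS, it supports deletions and merges by addition. We use the power-sum encoding of Eppstein and Goodrich (2011).

The proof of Theorem 1 uses only two properties of a cell. The cell reports only indices that were hashed to it, and it reports all of them if there are at most $v$.

Fix a prime $P$ with $N<P\le2N$. If $C$ is the set of indices hashed to a cell, store

$$
\sigma_k=\sum_{j\in C}j^k \bmod P,\qquad k=0,\dots,v.
$$

These counters take $O(v\log N)$ bits and are updated in $O(v)$ time. To read the cell, let $m=\sigma_0$, which equals $|C|$ because $|C|<P$. If $m>v$, report nothing. Otherwise, set $e_0=1$ and solve Newton's identities

$$
k\,e_k=\sum_{l=1}^k(-1)^{l-1}e_{k-l}\,\sigma_l \pmod P,\qquad k=1,\dots,m.
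$$

Each $k$ is invertible because $m<P$. We obtain the polynomial $\sum_{k=0}^m(-1)^ke_kz^{m-k}=\prod_{j\in C}(z-j)$ over $\mathbb F_P$. Testing $z=1,\dots,N$ recovers $C$ in $O(vN)$ time.

Both properties hold, so Theorem 1 applies unchanged. The size and sketching time obey Theorem 2. The query time becomes $O(NS)$, which is still within the bound of Corollary 2.1.
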